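# A semialgebraic counterexample and sharp rates for progressive decoupling with a descent test

Claude

*Autonomous unpublished manuscript*

**Abstract** Descent methods typically converge to a single point on semialgebraic problems, and do so linearly when the Kurdyka–Łojasiewicz (KL) exponent is 1/2. We show that the progressive decoupling algorithm of de Oliveira and Souza has neither property. We give one explicit problem in $\mathbb R^5$ on which, for every choice of parameters and an open set of starting points depending on that choice, the serious iterates accumulate on a whole circle. The KL exponent is 1/2 on this circle, yet after $j$ serious steps the objective gap has exact order $1/j$ and the distance travelled has exact order $\log j$. Both orders are the worst possible for bounded serious iterates on semialgebraic problems with a locally Lipschitz penalty. In this setting, if the squared multiplier step in the descent test is replaced by its $\beta$-th power, convergence of the serious iterates is guaranteed if and only if $\beta<2$.

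**Keywords** Nonconvex optimization · Splitting · Kurdyka–Łojasiewicz inequality · Lower bounds

**Mathematics Subject Classification** 49J52 · 49M27 · 65K05 · 90C26

## 1 Introduction

This work determines how far the convergence theory of [1] can be strengthened on semialgebraic problems. In that paper, de Oliveira and Souza minimize a convex minus a weakly convex function under a linkage constraint. Their method, CwC-PDA, applies Rockafellar's progressive decoupling algorithm [2] to a convex model, and renews the model whenever a descent test is passed. They prove that the cluster points of the accepted (serious) iterates are critical, and leave the rate of convergence open.

There is a standard way to improve such a theorem. Sufficient decrease, a relative error condition and the KL inequality give a sequence of finite length, which converges linearly if the KL exponent is 1/2 [3–5]. This approach has succeeded for nonconvex ADMM [6] and for proximal difference-of-convex methods with two nonsmooth components [7, 8]. It has recently been extended to approximate subgradients [9] and to variable smoothing [10]. CwC-PDA looks like a natural candidate, since its test enforces a decrease proportional to the squares of both the primal and the dual step.

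We show that this improvement is impossible, and we find what holds instead.

- **Lower bound (Theorem 3.1).** On one semialgebraic problem, for all parameters and a parameter-dependent open set of starting points, the serious iterates spiral onto a circle of minimizers with KL exponent 1/2. The gap has order $1/j$ and the path length has order $\log j$. No admissible rule for updating the proximal parameter prevents this.
- **Matching upper bounds (Theorems 4.1 and 4.2).** For semialgebraic data and a locally Lipschitz penalty, bounded serious iterates always have gap $O(1/j)$ to their limiting value and path length $O(\log j)$, whatever the KL exponent. The same order of gap holds with null steps counted if the exponent is 1/2, the weakly convex part has a locally Lipschitz gradient, and projection onto the subspace preserves the constraint set.
- **A threshold (Corollary 4.1).** Lowering the exponent of the dual step in the test from 2 to any $\beta\in(0,2)$ restores convergence in the setting of Theorem 4.1. No $\beta\ge2$ does.

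The closest earlier example is due to Tao [11], who obtains a circle of cluster points for a splitting method with vanishing stepsizes. There, a spiral is prescribed and the data are fitted to it by Whitney extension. The examples of Ríos-Zertuche [12] for the subgradient method and of Bolte and Pauwels [13] in convex optimization also rely on infinite gluing or interpolation. These constructions do not provide semialgebraic data. Powell's cycling example for coordinate descent [14] is semialgebraic but lacks sufficient decrease. Noll [15] shows that the KL inequality alone does not ensure convergence to critical points for subgradient-oriented descent. In our example the data are semialgebraic, the stepsizes stay away from zero, sufficient decrease holds, and all cluster points are global minimizers.

Section 2 recalls the algorithm and the KL inequality. Section 3 analyzes the example, Section 4 proves the upper bounds, and Section 5 concludes.

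**Notation.** We write $\delta_X$ for the indicator function of $X$, $\operatorname{ri}X$ for its relative interior, and $a_+=\max\{a,0\}$. The limiting and Clarke subdifferentials are $\partial$ and $\partial^{\mathsf C}$. The letter $C$ denotes positive constants that do not depend on the iteration. We write $a_j\asymp b_j$ if $a_j/b_j$ eventually lies between two positive constants.

## 2 Preliminaries

This section fixes the problem, the method and the tools used below.

### 2.1 Problem statement

As in [1], consider
$$\min_{x\in X\cap S} f(x),\qquad f:=c-w. \tag{1}$$
Here $c:\mathbb R^n\to\mathbb R$ is convex, $X$ is closed and convex, and $S$ is a linear subspace with $\operatorname{ri}X\cap S\neq\emptyset$. The function $w:\mathbb R^n\to\mathbb R$ is such that $\tilde w:=w+\frac{\mu_w}2\|\cdot\|^2$ is convex for some $\mu_w\ge0$. Thus
$$w(x')\ge w(x)+\langle g,x'-x\rangle-\tfrac{\mu_w}2\|x'-x\|^2\qquad\text{for } g\in\partial^{\mathsf C}w(x). \tag{2}$$
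A point $x\in X\cap S$ is *critical* if $\partial[c+\delta_X](x)-\partial^{\mathsf C}w(x)$ meets $S^\perp$.

The algorithm uses a penalty $P_X\ge0$ that vanishes exactly on $X$. We assume throughout that $P_X$ is locally Lipschitz, as are the penalties proposed in [1], and we set $F:=f+P_X$.

### 2.2 The algorithm

We state Algorithm 1 of [1] with one extra parameter $\beta>0$. **The original method is the case $\beta=2$.**

Choose $0<r_{\min}\le r_{\max}$, $\mu^1>0$ and $\kappa\in(0,\frac12)$. Start from $x^1\in X\cap S$ and $y^1\in S^\perp$, with $\ell_1=1$. Each center $x^{\ell_k}$ comes with an arbitrary choice of $g^{\ell_k}\in\partial^{\mathsf C}w(x^{\ell_k})$ and $r^{\ell_k}\in[r_{\min},r_{\max}]$. Iteration $k$ computes
$$\hat x^k=\operatorname*{argmin}_{x\in X}\ c(x)-\langle g^{\ell_k}+y^k,x\rangle+\tfrac{\mu^k}2\|x-x^{\ell_k}\|^2+\tfrac{r^{\ell_k}}2\|x-x^k\|^2, \tag{3}$$
$$x^{k+1}=\operatorname{proj}_S(\hat x^k),\qquad u^k=\hat x^k-x^{k+1},\qquad y^{k+1}=y^k-r^{\ell_k}u^k,$$
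$$v_k=\max\{\|x^{k+1}-x^{\ell_k}\|^2,\ \|x^{k+1}-x^k\|^2,\ \|y^{k+1}-y^k\|^\beta\}.$$
The step is *serious* if
$$F(x^{k+1})\le F(x^{\ell_k})-\tfrac\kappa2v_k. \tag{4}$$
In that case $\ell_{k+1}=k+1$ and $\mu^{k+1}=\mu^k$. Otherwise the step is *null*, $\ell_{k+1}=\ell_k$, and one computes (with $0/0:=0$)
$$\nu^k=\frac{2\big(w(x^{\ell_k})+\langle g^{\ell_k},x^{k+1}-x^{\ell_k}\rangle-w(x^{k+1})\big)_+}{\|x^{k+1}-x^{\ell_k}\|^2}.$$
Then $\mu^{k+1}=\nu^k+1$ if $\nu^k\ge\mu^k-2\kappa$, and $\mu^{k+1}=\mu^k$ otherwise.

By (2), $\mu^k\le\max\{\mu^1,\mu_w+1\}$. Each change raises $\mu^k$ by at least $1-2\kappa$, so $\mu^k$ is eventually constant (cf. [1, Lemma 3.1]). The optimality condition of (3) is
$$y^k+g^{\ell_k}+\varepsilon^k\in\partial[c+\delta_X](\hat x^k),\qquad \varepsilon^k:=-\mu^k(\hat x^k-x^{\ell_k})-r^{\ell_k}(\hat x^k-x^k). \tag{5}$$

Let $k_1<k_2<\cdots$ be the serious iterations. The *serious iterates* are $\bar x^1:=x^1$ and $\bar x^{j+1}:=x^{k_j+1}$. If they form a bounded infinite sequence, we define
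$$F^*:=\lim_jF(\bar x^j),\qquad e_j:=F(\bar x^j)-F^*,\qquad \operatorname{Len}_J:=\sum_{j\le J}\|\bar x^{j+1}-\bar x^j\|.$$
The test (4) gives
$$\|\bar x^{j+1}-\bar x^j\|^2\le v_{k_j}\le\tfrac2\kappa(e_j-e_{j+1})\to0. \tag{6}$$

### 2.3 The KL inequality

A proper lower semicontinuous function $\Phi$ has *KL exponent* $\theta\in(0,1)$ at a point $\bar\xi$ with $\partial\Phi(\bar\xi)\ne\emptyset$ if there are $C,\epsilon>0$ such that
$$(\Phi(\xi)-\Phi(\bar\xi))^\theta\le C\operatorname{dist}(0,\partial\Phi(\xi))$$
whenever $\|\xi-\bar\xi\|<\epsilon$ and $0<\Phi(\xi)-\Phi(\bar\xi)<\epsilon$. Any larger exponent then works too. If $\Phi$ is semialgebraic, it has a KL exponent at every such point [4, §4.3].

Suppose that $\{\xi^j\}$ is bounded and $\Phi(\xi^j)\to\Phi^*$. Suppose also that at every cluster point $\Phi$ equals $\Phi^*$ and has a KL exponent. A finite covering of the cluster set then yields
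$$(\Phi(\xi^j)-\Phi^*)_+^{\theta}\le C\operatorname{dist}(0,\partial\Phi(\xi^j))\qquad\text{for large }j, \tag{7}$$
where $\theta$ is the largest of finitely many of these exponents.

The next lemma is standard [3]. A proof is included in the Appendix.

**Lemma 2.1** *Let $\{a_j\}$ be nonnegative and nonincreasing, and let $q>1$. If $a_{j+1}^q\le C(a_j-a_{j+1})$ for large $j$, then $a_j=O(j^{-1/(q-1)})$.*

## 3 A Semialgebraic Spiral

This section presents the example and proves the lower bound.

### 3.1 The example

Identify $\mathbb R^5$ with $\mathbb C\times\mathbb R\times\mathbb C$, where $\langle a,b\rangle=\operatorname{Re}(\bar ab)$ on $\mathbb C$, and write $x=(z,t,u)$. Define
$$\begin{gathered}f(x)=|u+it^2z|+(\|x\|^2-1)_+^2,\qquad w(x)=2\|x\|^2,\qquad c=f+w,\\ X=\mathbb R^5,\qquad S=\{u=0\}.\end{gathered} \tag{8}$$
We identify $S^\perp$ with $\mathbb C$. The data are semialgebraic, $f$ is coercive, and $P_X\equiv0$.

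Inside the unit ball, $f(z,t,0)=t^2|z|$. Every point $(z,0,0)$ with $0<|z|<1$ is therefore a global minimizer. Near such a point, $f|_S$ is analytic and $\|\nabla (f|_S)\|^2\ge4|z|f$. Hence $f+\delta_S$ has KL exponent 1/2 there.

The idea is to start with $y$ and $z$ pointing in almost the same direction. Every iteration turns $y$ by an angle of order $t^2$, and every serious step turns the center by an angle of the same order. The relative decrease of $t$ is governed by the angle by which $y$ leads $z$. The test (4) is passed once this lead has order $t^2$, and the resulting serious step lets $z$ catch up. The lead thus never becomes large enough for fast progress.

### 3.2 Analysis of the iterates

**Lemma 3.1** *The function $c$ in (8) is convex.*

*Proof* We have $c=\max_{|\eta|\le1}c_\eta$, where
$$c_\eta(x):=\langle\eta,u+it^2z\rangle+(\|x\|^2-1)_+^2+2\|x\|^2.$$
Each $c_\eta$ is $C^1$, and is $C^2$ off the unit sphere. The second derivative of its first term in a direction $d=(d_z,d_t,d_u)$ is
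$$2d_t^2\langle\eta,iz\rangle+4td_t\langle\eta,id_z\rangle\ge-2(|z|+|t|)\|d\|^2\ge-4\|x\|\|d\|^2.$$
The other two terms contribute at least $4\max\{1,\|x\|^2\}\|d\|^2$. Since a line meets the sphere at most twice, $c_\eta$ is convex on every line. Hence $c$ is convex. □

Write $r=r^{\ell_k}$, $\sigma=4+\mu^k+r$ and
$$(\tilde z,\tilde t,0):=x^{\ell_k}+\tfrac r\sigma(x^k-x^{\ell_k}).$$
Since $g^{\ell_k}=4x^{\ell_k}$, the objective of (3) equals, up to a constant,
$$f(x)-\langle y^k,u\rangle+\tfrac\sigma2\|x-(\tilde z,\tilde t,0)\|^2.$$

**Lemma 3.2 (One iteration)** *Suppose $|\tilde z|\le\frac14$, $|y^k|\le\frac78$, $\tilde t>0$ and $\sigma\tilde t^2\le\frac1{16}$. Then $x^{k+1}=(z,t,0)$ and $y^{k+1}=y^k+irt^2z$, where $0<t<2\tilde t$ and*
$$z=\frac{\tilde z+it^2y^k/\sigma}{1+t^4},\qquad \eta=y^k+i\sigma t^2z,\qquad t\big(\sigma+2\langle\eta,iz\rangle\big)=\sigma\tilde t. \tag{9}$$

*Proof* For $t\in[0,2\tilde t]$, define $z$ and $\eta$ by the first two equations. Then $\sigma t^2\le\frac14$, $|z|\le\frac12$ and $|\eta|\le1$. The left side of the third equation vanishes at $t=0$. At $t=2\tilde t$ it is at least $2\tilde t(\sigma-1)>\sigma\tilde t$. So (9) has a solution.

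For this solution put $u=-it^2z$ and $\hat x=(z,t,u)$. Then $\|\hat x\|<1$ and $c_\eta(\hat x)=c(\hat x)$, so $\nabla c_\eta(\hat x)\in\partial c(\hat x)$. With this subgradient, the optimality conditions of (3) are
$$-it^2\eta+\sigma(z-\tilde z)=0,\qquad 2t\langle\eta,iz\rangle+\sigma(t-\tilde t)=0,\qquad \eta-y^k+\sigma u=0.$$
They follow from (9). As (3) is strongly convex, $\hat x^k=\hat x$. □

Since $w$ is convex, $\nu^k=0$ and $\mu^k\in\{\mu^1,1\}$. Define
$$\bar\sigma:=4+\max\{1,\mu^1\}+r_{\max},\qquad \rho:=\frac1{16\bar\sigma},\qquad K:=\bar\sigma\Big(1+\frac1\rho\Big),\qquad N:=1+\Big\lceil\frac{K+1}{r_{\min}\rho^2}\Big\rceil.$$
At every iteration, $r+4\le\sigma\le\bar\sigma$.

A *cycle* consists of the consecutive iterations that share a center. The parameter $r$ is constant during a cycle, and $x^k=x^{\ell_k}$ at its first iteration. Denote the center by $(Z,T,0)$ and the multiplier at the start of the cycle by $Y$. Put
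$$\tau:=T^2,\qquad\lambda:=\langle Y,iZ\rangle/\tau.$$
We will keep these quantities in the region
$$\rho\le|Z|\le2\rho,\qquad \tfrac14\le|Y|\le\tfrac34, \tag{10}$$
$$T>0,\qquad\langle Y,Z\rangle>0,\qquad-1\le\lambda\le K+1. \tag{11}$$

**Proposition 3.1 (One cycle)** *Let $\beta\ge2$. There are $\tau_0>0$ and $M\ge1$, depending only on $r_{\min},r_{\max},\mu^1,\kappa$, with the following property. A cycle that starts with (10), (11) and $\tau\le\tau_0$ ends with a serious step within $N$ iterations. The next state $(Z^+,T^+,Y^+)$ satisfies (11) and*
$$\begin{gathered}\tau^2/M\le\tau-\tau^+\le M\tau^2,\qquad \tau\le\arg(Z^+/Z)\le M\tau,\\ \big||Z^+|-|Z|\big|+\big||Y^+|-|Y|\big|\le M\tau^2.\end{gathered} \tag{12}$$

*Proof* All $O(\cdot)$ constants depend only on the four parameters, and we decrease $\tau_0$ finitely many times. Let $(z_n,t_n,0)$ and $y_n$ be the output of the $n$-th iteration of the cycle, and let $\sigma_n$ be its value of $\sigma$. Set $(z_0,t_0,y_0)=(Z,T,Y)$. We consider only iterations $n\le N$ that belong to the cycle.

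*Step 1: expansion.* Put $a_0=b_0=0$ and, for $n\ge1$,
$$b_n=\frac{rb_{n-1}+1}{\sigma_n},\qquad\lambda_n=\lambda+(n-1)r|Z|^2,$$
$$p_n=\lambda_n+\sigma_n|Z|^2-b_n|Y|^2,\qquad a_n=\frac{ra_{n-1}+p_n}{\sigma_n}.$$
These numbers are $O(1)$ because $n\le N$. We claim that
$$\begin{gathered}z_n=Z+ib_n\tau Y+O(\tau^2),\qquad y_n=Y+inr\tau Z+O(\tau^2),\\ t_n=T\big(1-2a_n\tau+O(\tau^2)\big).\end{gathered} \tag{13}$$
This holds for $n=0$. If it holds for $n-1$, then at iteration $n$
$$\tilde z=Z+i\frac{rb_{n-1}}{\sigma_n}\tau Y+O(\tau^2),\qquad\tilde t=T\Big(1-2\frac{ra_{n-1}}{\sigma_n}\tau+O(\tau^2)\Big).$$
Lemma 3.2 applies for small $\tau_0$. It gives $t_n^2=O(\tau)$, and hence $z_n=Z+O(\tau)$ and $\eta=Y+O(\tau)$. Since $\langle Y,iZ\rangle=\lambda\tau$, we get $\langle\eta,iz_n\rangle=O(\tau)$. The third equation of (9) then gives $t_n^2=\tau+O(\tau^2)$.

Substituting this into the formulas of Lemma 3.2 proves the expansions of $z_n$ and $y_n$. Consequently,
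$$\langle\eta,iz_n\rangle=\langle y_{n-1},iz_n\rangle+\sigma_nt_n^2|z_n|^2=p_n\tau+O(\tau^2).$$
The third equation of (9) now yields the expansion of $t_n$, which proves (13).

From $r+4\le\sigma_n\le\bar\sigma$ we get $1/\bar\sigma\le b_n\le1/4$ for $n\ge1$. By (10),
$$r|Z|^2\le\sigma_n|Z|^2\le\frac1{64\bar\sigma},\qquad\frac1{16\bar\sigma}\le b_n|Y|^2\le\frac9{64}. \tag{14}$$
In particular, $\lambda_n-1\le p_n\le\lambda_n$.

*Step 2: the descent test.* As $\langle Y,iZ\rangle=-\langle Z,iY\rangle=O(\tau)$, (13) gives
$$|z_n|=|Z|+O(\tau^2),\qquad|y_n|=|Y|+O(\tau^2). \tag{15}$$
Therefore
$$f(Z,T,0)-f(z_n,t_n,0)=4|Z|a_n\tau^2+O(\tau^3).$$
Up to errors $O(\tau^{3/2})$, the three norms in the definition of $v_k$ equal
$$b_n|Y|\tau,\qquad|b_n-b_{n-1}||Y|\tau,\qquad r|Z|\tau.$$
Each of these is at most $\tau/4$, and the first is at least $\tau/(4\bar\sigma)$. Since $\beta\ge2$,
$$\tau^2/(25\bar\sigma^2)\le v_k\le\tau^2. \tag{16}$$
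Using $4\rho\le4|Z|\le\frac12$, we conclude for small $\tau_0$ that
$$a_n\ge\frac1\rho\quad\Longrightarrow\quad\text{iteration $n$ is serious}\quad\Longrightarrow\quad a_n\ge\frac\kappa{50\bar\sigma^2}. \tag{17}$$

*Step 3: the cycle ends.* We have $p_n\ge\lambda_n-1\ge-2$. Since $(r/2+2)/\sigma_n\le\frac12$, induction gives $a_n\ge-\frac12$. If $\lambda_n\ge K$, then
$$a_n\ge\frac{-r/2-2}{\sigma_n}+\frac{\lambda_n+1}{\sigma_n}\ge-\frac12+\frac K{\bar\sigma}\ge\frac1\rho,$$
so iteration $n$ is serious. The choice of $N$ ensures $\lambda_N\ge K$. The cycle therefore ends within $N$ iterations. From now on, $n$ denotes its last iteration, so that $(Z^+,T^+,Y^+)=(z_n,t_n,y_n)$.

*Step 4: the bounds on $\lambda$ persist.* By (17), $a_n>0$. The number $a_n$ is a combination of $p_1,\dots,p_n$ with positive coefficients, and each of these is at most $\lambda_n$. Hence $\lambda_n>0$.

We also have $\lambda_n\le K+1$. For $n=1$ this is (11). For $n>1$, iteration $n-1$ was null, so $\lambda_{n-1}<K$ and $\lambda_n<K+r|Z|^2$.

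Now (13) gives
$$\lambda^+=\frac{\langle y_n,iz_n\rangle}{t_n^2}=\lambda_n+r|Z|^2-b_n|Y|^2+O(\tau).$$
By (14), $r|Z|^2-b_n|Y|^2$ lies in $[-\frac9{64},-\frac3{64\bar\sigma}]$. For small $\tau_0$ we obtain $\lambda_n-1\le\lambda^+\le\lambda_n$, and thus $-1\le\lambda^+\le K+1$.

*Step 5: the remaining claims.* Lemma 3.2 gives $T^+>0$. By (11),
$$\langle Y,Z\rangle=(|Y|^2|Z|^2-\lambda^2\tau^2)^{1/2}=|Y||Z|+O(\tau^2).$$
Hence $\langle Y^+,Z^+\rangle\ge\rho/4-O(\tau)>0$. Moreover, $Y/Z=|Y|/|Z|+O(\tau)$, so that
$$\frac{Z^+}Z=1+ib_n\frac{|Y|}{|Z|}\tau+O(\tau^2),\qquad\text{with}\quad b_n\frac{|Y|}{|Z|}\ge2.$$
This proves the bounds on the angle in (12). The bounds on $\tau-\tau^+=4a_n\tau^2+O(\tau^3)$ follow from (17) and $a_n=O(1)$. The last bound in (12) is (15). □

**Theorem 3.1** *Consider problem (8). Let $\beta\ge2$, and let $r_{\min},r_{\max},\mu^1,\kappa$ be any admissible parameters. There is a nonempty open set $\mathcal U\subset S\times S^\perp$ such that the following hold for every $(x^1,y^1)\in\mathcal U$ and every choice of the values $r^{\ell_k}\in[r_{\min},r_{\max}]$:*

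*a) There are infinitely many serious steps, and $j\le k_j\le Nj$.*

*b) The sequence $\{\bar x^j\}$ is bounded. Its cluster set is a circle $\{(z,0,0):|z|=\rho_*\}$ with $0<\rho_*<1$. All points of this circle are global minimizers at which $f+\delta_S$ has KL exponent 1/2.*

*c) $e_j\asymp1/j$ and $\operatorname{Len}_J\asymp\log J$. Counting all iterations, $f(x^{\ell_k})\asymp1/k$ and $v_k\asymp1/k^2$.*

*Proof* Let $\epsilon:=\min\{\tau_0,\rho/(4M^2)\}$. Let $\mathcal U$ consist of the pairs $((Z,T,0),Y)$ with
$$0<T<\sqrt\epsilon,\quad\tfrac54\rho<|Z|<\tfrac74\rho,\quad\tfrac38<|Y|<\tfrac58,\quad\langle Y,Z\rangle>0,\quad|\langle Y,iZ\rangle|<T^2.$$
This set is open, and taking $Y$ and $Z$ real and positive shows that it is nonempty.

Let $(Z_j,T_j,Y_j)$ be the state at the start of cycle $j$, and let $\tau_j=T_j^2$. Suppose Proposition 3.1 applies to the first $J$ cycles. By (12), the total variation of $|Z_j|$ and $|Y_j|$ over these cycles is at most
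$$M\sum_{j\le J}\tau_j^2\le M^2\sum_{j\le J}(\tau_j-\tau_{j+1})\le M^2\epsilon\le\rho/4.$$
So (10) holds at cycle $J+1$, as do (11) and $\tau_{J+1}\le\tau_0$. By induction the proposition applies to every cycle. This proves a), and shows that $|Z_j|$ converges to some $\rho_*\in[\rho,2\rho]$.

Since $M\tau_j\le\frac12$, (12) gives $1/M\le1/\tau_{j+1}-1/\tau_j\le2M$. Thus $\tau_j\asymp1/j$. The angles $\arg(Z_{j+1}/Z_j)$ are then positive, tend to zero and have infinite sum. Every point of the circle is therefore a cluster point. Together with §3.1, this proves b).

Finally, $F^*=0$ and $e_j=\tau_j|Z_j|\asymp1/j$. By (12), $\|\bar x^{j+1}-\bar x^j\|\asymp\tau_j$, so $\operatorname{Len}_J\asymp\log J$. The statements about $k$ follow from a) and (16). □

### 3.3 Additional comments

*Zero initial multiplier.* Subtracting $\frac12\operatorname{Re}u$ from $c$ leaves $f|_S$ unchanged and shifts all multipliers by $-\frac12$. For this problem the spiral occurs with $y^1=0$ and suitable $x^1$.

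*Two scenarios.* Let $\beta=2$ and $Q(z,t,u):=(z,t,-u)$. Consider the consensus problem of minimizing $f(x_1)+f(Qx_2)$ subject to $x_1=x_2$, with the decomposition inherited from (8). Start from $(x^1,x^1)$ and $(y^1,-y^1)$, where $(x^1,y^1)\in\mathcal U$. By induction, the two scenario solutions are $\hat x^k$ and $Q\hat x^k$, and their average is $x^{k+1}$. The objective and $v_k$ are both doubled, so the test is unchanged. The spiral thus also occurs in scenario decomposition.

## 4 Matching Upper Bounds

This section shows that the orders in Theorem 3.1 are the worst possible. We first bound the multipliers.

**Lemma 4.1** *Let $\mathcal K$ be an infinite index set along which $x^{\ell_k}$, $x^k$ and $\hat x^k$ are bounded and $u^k\to0$. Then $\{y^k\}_{k\in\mathcal K}$ is bounded.*

*Proof* Take $x^0\in\operatorname{ri}X\cap S$. Let $V$ be the subspace parallel to the affine hull of $X$, and let $W:=\operatorname{proj}_{S^\perp}(V)$. Every $u^k=\operatorname{proj}_{S^\perp}(\hat x^k-x^0)$ lies in $W$, so $y^k-y^1\in W$.

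Let $\mathcal B$ be a closed ball of $V$, centered at $0$ and of positive radius, with $x^0+\mathcal B\subset X$. Its projection onto $S^\perp$ contains a ball of $W$ centered at $0$, of some radius $\epsilon>0$. For $k\in\mathcal K$, the vectors $g^{\ell_k}$ and $\varepsilon^k$ are bounded. The subgradient inequality for (5) at the points $x^0+d$, $d\in\mathcal B$, therefore gives
$$\langle y^k-y^1,d\rangle\le C+\langle y^k-y^1,u^k\rangle.$$
Maximizing over $d$ yields $(\epsilon-\|u^k\|)\|y^k-y^1\|\le C$. □

### 4.1 Serious steps

The next proof applies the KL inequality to a Lagrangian, as in [6], and treats $w$ through a conjugate, as in [7, 8]. The Lagrangian need not decrease here. We use it only to estimate $e_j$.

**Theorem 4.1** *Let $c$, $w$ and $X$ be semialgebraic, and let $0<\beta\le2$. Suppose the serious iterates form a bounded infinite sequence.*

*a) If $\beta=2$, then $e_j=O(1/j)$ and $\operatorname{Len}_J=O(\log J)$.*

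*b) If $\beta<2$, then $e_j=O(j^{-1-\epsilon})$ for some $\epsilon>0$. Moreover, $\{\bar x^j\}$ has finite length and converges to a critical point.*

*Proof* Write $k=k_j$, and take $j$ so large that $v_k\le1$. Then
$$\|u^k\|\le v_k^{1/\beta}/r_{\min},\qquad\|u^k\|+\|\hat x^k-x^k\|+\|\hat x^k-\bar x^j\|+\|\varepsilon^k\|\le C\sqrt{v_k}. \tag{18}$$
Consider the proper, lower semicontinuous, semialgebraic function
$$\Phi(x,y,p):=[c+\delta_X](x)+\delta_{S^\perp}(y)+\tilde w^*(p)+\tfrac{\mu_w}2\|x\|^2-\langle y+p,x\rangle,$$
where $\tilde w^*$ is the convex conjugate of $\tilde w$. Put $p^j:=g^{\ell_k}+\mu_w\bar x^j\in\partial\tilde w(\bar x^j)$ and $\xi^j:=(\hat x^k,y^k,p^j)$. By Lemma 4.1, $\{\xi^j\}$ is bounded.

Since $\bar x^j\in\partial\tilde w^*(p^j)$, (5) gives
$$\big(\varepsilon^k+\mu_w(\hat x^k-\bar x^j),\ -u^k,\ \bar x^j-\hat x^k\big)\in\partial\Phi(\xi^j).$$
Hence $\operatorname{dist}(0,\partial\Phi(\xi^j))\le C\sqrt{v_k}$. The Fenchel–Young equality gives
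$$\Phi(\xi^j)=c(\hat x^k)-w(\bar x^j)-\langle g^{\ell_k},\hat x^k-\bar x^j\rangle+\tfrac{\mu_w}2\|\hat x^k-\bar x^j\|^2-\langle y^k,u^k\rangle. \tag{19}$$
As $P_X(\hat x^k)=0$, (18) implies $P_X(\bar x^j)\to0$. Thus $\Phi(\xi^j)\to F^*$.

Let $(x^*,y^*,p^*)$ be a cluster point of $\{\xi^j\}$. Then $x^*\in X\cap S$ is a cluster point of $\{\bar x^j\}$, and $p^*\in\partial\tilde w(x^*)$. So $\Phi(x^*,y^*,p^*)=f(x^*)=F^*$, and $0\in\partial\Phi(x^*,y^*,p^*)$. Passing to the limit in (5) also shows that $x^*$ is critical.

By (7), there is $\theta\in(\frac12,1)$ with $\Phi(\xi^j)-F^*\le Cv_k^{1/(2\theta)}$ for large $j$. On the other hand, (2) and (19) give
$$\Phi(\xi^j)\ge F(\hat x^k)-\langle y^k,u^k\rangle\ge F(\bar x^{j+1})-C\|u^k\|,$$
because $F$ is locally Lipschitz and $\hat x^k=\bar x^{j+1}+u^k$. With $q:=\max\{2\theta,\beta\}\in(1,2]$, we obtain
$$e_{j+1}\le C\big(v_k^{1/(2\theta)}+v_k^{1/\beta}\big)\le Cv_k^{1/q}.$$
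By (6) and Lemma 2.1, $e_j=O(j^{-1/(q-1)})$. By (6) and the Cauchy–Schwarz inequality,
$$\sum_{J\le j<2J}\|\bar x^{j+1}-\bar x^j\|\le C\sqrt{Je_J}.$$
If $\beta=2$, then $q=2$ and these sums are bounded. Adding them over $J=1,2,4,\dots$ proves a). If $\beta<2$, then $q<2$ and the sums decay geometrically along $J=1,2,4,\dots$, which proves b). □

**Corollary 4.1** *Fix $\beta>0$ and any admissible parameters. Every bounded infinite sequence of serious iterates converges, on every semialgebraic instance of (1) with a locally Lipschitz penalty, if and only if $\beta<2$.*

*Proof* Combine Theorems 3.1 and 4.1 b). □

Changing $\beta$ does not affect the result of [1, Prop. 3.1] on finitely many serious steps. Its proof uses only that the dual term in $v_k$ tends to zero.

### 4.2 Counting null steps

The last result does not require semialgebraic data. Its hypotheses hold for the runs in Theorem 3.1 with $\beta=2$, so its rate is exact.

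**Theorem 4.2** *Let $\beta=2$ and $\operatorname{proj}_S(X)\subset X$, and let $w$ have a locally Lipschitz gradient. Suppose the serious iterates form a bounded infinite sequence, and $f+\delta_{X\cap S}$ has KL exponent 1/2 at each of their cluster points. Then $f(x^{\ell_k})-F^*=O(1/k)$.*

*Proof* All $x^k$ are feasible, so $F(x^k)=f(x^k)$. We consider only large $k$, for which $\mu^k=\mu$ is constant. Define
$$\psi_k(x):=[c+\delta_X](x)-w(x^{\ell_k})-\langle g^{\ell_k},x-x^{\ell_k}\rangle+\tfrac\mu2\|x-x^{\ell_k}\|^2,$$
$$r_k:=r^{\ell_k},\qquad d^k:=x^{k+1}-x^k,\qquad\omega_k:=\|\hat x^k-x^k\|=(\|d^k\|^2+\|u^k\|^2)^{1/2},$$
$$L_k:=\psi_k(\hat x^k)-\langle y^{k+1},u^k\rangle,\qquad E_k:=f(x^{\ell_k})-F^*,\qquad\Delta_k:=E_k-E_{k+1}.$$
By (5), $y^{k+1}-r_kd^k\in\partial\psi_k(\hat x^k)$. Strong convexity of $\psi_k$ gives, for all $x$,
$$\psi_k(x)-\langle y^{k+1},x\rangle\ge L_k-r_k\langle d^k,x-\hat x^k\rangle+\tfrac\mu2\|x-\hat x^k\|^2. \tag{20}$$

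*Null steps.* Here $\psi_{k+1}=\psi_k$, $r_{k+1}=r_k=:r$ and $\Delta_k=0$. We have $\hat x^{k+1}-\hat x^k=d^{k+1}+u^{k+1}-u^k$, and the corresponding subgradients differ by $-r(u^{k+1}+d^{k+1}-d^k)$. Strong monotonicity of $\partial\psi_k$ yields
$$\omega_k^2-\omega_{k+1}^2\ge\tfrac{2\mu}r\|d^{k+1}\|^2+\|d^{k+1}-d^k\|^2.$$
Thus $\|d^k\|^2+\|d^{k+1}\|^2\le C(\omega_k^2-\omega_{k+1}^2)$. Taking $x=\hat x^{k+1}$ in (20), we get, for some constant $A>0$,
$$L_{k+1}-L_k\ge r\|u^{k+1}\|^2-r\langle d^k,d^{k+1}\rangle\ge r_{\min}\omega_k^2-A(\omega_k^2-\omega_{k+1}^2).$$

*Serious steps.* By (4), $\omega_k^2+\|x^{k+1}-x^{\ell_k}\|^2\le C\Delta_k$. Since $\nabla w$ is Lipschitz on bounded sets, $\psi_{k+1}=\psi_k+\alpha_k$, where $\alpha_k$ is affine with
$$\|\nabla\alpha_k\|^2+|\alpha_k(x^{k+1})|\le C\Delta_k.$$
The strongly convex subproblem defining $\hat x^{k+1}$ has the subgradient $\nabla\alpha_k-r_kd^k+r_{k+1}u^k$ at $\hat x^k$. Hence $\|\hat x^{k+1}-\hat x^k\|^2\le C\Delta_k$, and so $\omega_{k+1}^2\le C\Delta_k$. Inequality (20) at $\hat x^{k+1}$ gives
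$$L_{k+1}-L_k\ge\alpha_k(\hat x^{k+1})-r_k\langle d^k,d^{k+1}\rangle\ge-C\Delta_k.$$

*A merit function.* For a large enough constant $B$, the two cases show that $R_k:=F^*-L_k+A\omega_k^2+BE_k$ satisfies
$$R_k-R_{k+1}\ge r_{\min}\omega_k^2+\Delta_k. \tag{21}$$
Along serious iterations, $R_k\to0$ by (6) and Lemma 4.1. Therefore $R_k\downarrow0$, $\omega_k\to0$ and $L_k\to F^*$ along all iterations. Summing (21) gives $E_k\le R_k$.

Taking $x=x^{\ell_k}$ in (20) now shows that $\hat x^k-x^{\ell_k}\to0$. All primal iterates are thus bounded, and so are the multipliers, by Lemma 4.1.

*An error bound.* Put $G_k:=\omega_k+\Delta_k$. At a null step, $\nu^k<\mu-2\kappa$ and (4) fails, so
$$\psi_k(x^{k+1})\ge f(x^{k+1})+\kappa\|x^{k+1}-x^{\ell_k}\|^2\ge f(x^{\ell_k})-C\omega_k^2.$$
At a serious step,
$$\psi_k(x^{k+1})=f(x^{k+1})-\alpha_k(x^{k+1})\ge f(x^{\ell_k})-C\Delta_k.$$
In both cases $\psi_k(x^{k+1})\le L_k+C\|u^k\|$, because $x^{k+1}\in X$ and $c$ is locally Lipschitz. Hence
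$$f(x^{\ell_k})-L_k\le CG_k. \tag{22}$$

Let $\tilde x^k$ minimize $\psi_k$ over $S$, and let $D_k:=\|\tilde x^k-x^{\ell_k}\|$. Strong convexity, (20) and (22) give
$$\tfrac\mu2D_k^2\le f(x^{\ell_k})-\psi_k(\tilde x^k)\le CG_k(1+D_k).$$
So $D_k\to0$, and the first two quantities are $O(G_k)$. Optimality of $\tilde x^k$ implies
$$g^{\ell_k}-\nabla w(\tilde x^k)-\mu(\tilde x^k-x^{\ell_k})\in\partial[f+\delta_{X\cap S}](\tilde x^k),$$
and this vector has norm $O(D_k)$. By (7) with $\theta=\frac12$, $f(\tilde x^k)-F^*\le CD_k^2$. Also $\psi_k(\tilde x^k)\le f(\tilde x^k)+CD_k^2$. Adding these estimates gives $E_k\le CG_k$.

With (22), we obtain $R_k\le CG_k$. Then (21) gives $R_k^2\le C(R_k-R_{k+1})$, and Lemma 2.1 yields $E_k\le R_k=O(1/k)$. □

## 5 Conclusions

The subsequential convergence theorem of [1] cannot be upgraded to convergence of the serious iterates by assuming semialgebraic data, and a KL exponent of 1/2 for the objective does not give a linear rate. For bounded serious iterates on semialgebraic problems, the exact worst case is a gap of order $1/j$ and a path length of order $\log j$.

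The obstruction is the projection onto $S$. It can change a nonsmooth objective to first order in the dual step, while the descent test controls only the square of that step. Any smaller exponent restores convergence. The number of null steps required by this stricter test is not estimated here.

## Appendix

**Proof of Lemma 2.1.** We may assume that all $a_j$ are positive. Let $j$ be large. If $a_{j+1}\ge a_j/2$, convexity of $s\mapsto s^{1-q}$ gives
$$a_{j+1}^{1-q}-a_j^{1-q}\ge(q-1)a_j^{-q}(a_j-a_{j+1})\ge(q-1)2^{-q}/C.$$
Otherwise, $a_{j+1}^{1-q}-a_j^{1-q}\ge(2^{q-1}-1)a_1^{1-q}$. Hence $a_j^{1-q}$ grows at least linearly in $j$. □
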